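\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\widehat{\mathcal C}}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathcal Z}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\bf The Oracle Property of Conformal Ensembles:\\ Sharp Bounds at a Fixed Coverage Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Super Learner predicts almost as well as the best member of its library. We determine when an ensemble of prediction sets can offer the same guarantee: finite-sample coverage $1-\alpha$, together with an expected size close to that of the best of $K$ split conformal predictors at the same level $\alpha$. With no assumption on the distribution or on the scores, the smallest achievable ratio of expected sizes is $\exp\{(2+o(1))\sqrt{\log K}\}$. Suppose next that there are $n$ calibration points and that halving $\alpha$ multiplies the expected size of the best learner by at most $R$. For $(\alpha n)^4\lesssim R\lesssim e^{\alpha n}$, the smallest ratio tends to one if and only if $\log K=o(\sqrt{\alpha n/\log R})$, and it then exceeds one by a term of exact order $(\log K)^{1/2}(\log R/\alpha n)^{1/4}$. A simple randomized union of learner-specific sets attains both bounds. By contrast, every rule that selects a single learner loses a factor $K^{1-o(1)}$. For full conformal predictors the oracle property fails with two learners, and no rule can essentially improve on a Bonferroni correction in the worst case.
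\end{abstract}

\section{Introduction}\label{sec:intro}

It is rarely known in advance which algorithm will predict best on a given problem. The Super Learner (SL; \citealp{vdl07}) addresses this by combining a library of learners, and its use rests on an oracle inequality: the ensemble performs nearly as well as the best learner, at a cost logarithmic in the size of the library \citep{vdv06}. Conformal prediction (CP; \citealp{vovk22}) turns any single learner into a prediction set with finite-sample coverage. \citet{wu26} join the two in the Conformalized Super Learner (CSL), which conformalizes each learner and takes a majority vote with the SL weights. Their split version has coverage at least $1-2\alpha$, and at least $1-\alpha$ when one learner holds most of the weight. Its width is close to that of the correct model in their simulations, and they discuss the resulting trade-off between validity and adaptivity. What is missing is the counterpart of the oracle inequality. Can an ensemble keep coverage $1-\alpha$ and be as small as the best conformalized learner?

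Several lines of work approach this question. Votes with fixed weights are analyzed by \citet{gr24}. \citet{yk25} select the smallest of $K$ split conformal sets. This loses coverage of order $\sqrt{\log K/n}$, and their valid variant has near-optimal width under smoothness conditions. The ModSel-CP method of \citet{lzb26} removes the selection bias exactly. Its width is asymptotically optimal under regularity conditions, and without such conditions their Theorem 3.2 bounds its size by $K$ times the smallest. \citet{heg25} select at random and pay by lowering the miscoverage level of the learners. \citet{hua26} learn the weights of a randomized vote on separate data and obtain an additive bound on the size. \citet{gao25} bound volume for arbitrary distributions, against a comparator that must cover more than $1-\alpha$. To our knowledge, the best possible size ratio at a common level has not been determined.

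In this work, we determine that ratio. Without any assumption it is $\exp\{(2+o(1))\sqrt{\log K}\}$, which grows more slowly than any power of $K$ but does not tend to one as $n$ grows. A bound on how much the best learner's set grows when $\alpha$ is halved restores the oracle property, with no smoothness or density condition. The optimal excess then decays like $n^{-1/4}$, and the logarithm of the library size can grow like $\sqrt n$ and no faster, up to logarithmic factors. We also show that selecting one learner cannot achieve these bounds, and that they have no analogue for full conformal predictors.

Our rule builds on ModSel-CP, from which we take the idea of choosing a learner on the augmented sample and reporting all learners that could have been chosen. Controlling the number of near-winners by random handicaps is an idea from online learning and graph decomposition \citep{kv05,mpx13}. That a relaxed output can buy faster rates is known for classification with abstention or with lists \citep{bz21,mor23}. The main new ingredients are a multiplicative criterion for choosing the learner, comparison inequalities for expected order statistics, and the matching lower bounds.

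The paper is organized as follows. Section~\ref{sec:setup} defines the problem and the proposed rule. Section~\ref{sec:theory} states the optimal bounds. Section~\ref{sec:compare} treats existing rules and the full conformal setting, and Section~\ref{sec:discussion} concludes. All proofs are in the Appendix.

\section{The Super Learner and Conformal Prediction}\label{sec:setup}

\subsection{The library}

Let $\Z=\mathcal X\times\mathcal Y$. A library of $K\ge2$ learners is fitted on training data, on which we condition throughout. It provides measurable non-conformity scores $s_1,\dots,s_K:\Z\to\mathbb R$. We observe a calibration sample $\D=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$, and $Z_{n+1}$ is the test pair. We write
\[
L=\log(K+1),\qquad m=\lfloor\alpha(n+1)\rfloor ,
\]
and assume $\alpha\le1/2$ and $m\ge6$.

A prediction set is a measurable subset $\mathcal C\subseteq\Z$ with sections $\mathcal C(x)$. Its size is $|\mathcal C|=\nu(\mathcal C)$, where $\nu=Q\otimes\lambda$, $Q$ is a law on $\mathcal X$, and $\lambda$ is a $\sigma$-finite measure on $\mathcal Y$. If $Q$ is the covariate law and $\lambda$ is Lebesgue measure, $|\mathcal C|$ is the average width.

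\subsection{Conformal prediction}

We put all scores on the scale of size by setting
\[
T_k(z)=\big|\{z':s_k(z')\le s_k(z)\}\big|\in[0,\infty].
\]
The set $\{T_k\le v\}$ is an increasing union of sublevel sets of $s_k$ of size at most $v$, so
\begin{equation}\label{eq:size}
|\{T_k\le v\}|\le v .
\end{equation}
Let $t_{k,1}\ge\dots\ge t_{k,n}$ be the ordered values of $T_k(Z_1),\dots,T_k(Z_n)$. The split conformal set of learner $k$ thresholds $s_k$ at its $m$-th largest calibration value, so its size is $t_{k,m}$. For i.i.d.\ data with law $P$, define
\[
W_{k,i}=\E\,t_{k,i},\qquad W_k=W_{k,m},\qquad R_k=W_{k,\lceil m/2\rceil}/W_k ,
\]
with $R_k=1$ if $W_k\in\{0,\infty\}$. Thus $W_k$ is the expected size of the conformalized learner, and the \emph{tail ratio} $R_k$ is the factor by which it grows when $\alpha$ is halved. Note that $R_k\le\nu(\Z)/W_k$.

\subsection{Prediction interval aggregation}

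A \emph{rule} maps $\D$ and an independent random seed measurably to a set $\C$. It may depend on the library and on $\nu$. It is \emph{valid} if $\Pr(Z_{n+1}\in\C)\ge1-\alpha$ for every exchangeable law of $Z_1,\dots,Z_{n+1}$. As is customary in CP, validity is required under exchangeability and efficiency is measured under i.i.d.\ sampling.

For $R\in[1,\infty]$, let $\rho^\star(K,R)$ be the infimum of all $\rho$ with the following property. For every $(\Z,\nu)$ and every library of $K$ scores, there is a valid rule such that
\begin{equation}\label{eq:oracle}
\E|\C|\le\rho\,W_k\qquad\text{for every $P$ and every $k$ with $R_k\le R$.}
\end{equation}
For $R=\infty$ this reads $\E|\C|\le\rho\min_kW_k$ for every $P$. The dependence on $n$ and $\alpha$ is left implicit. Since learners can be duplicated, $\rho^\star$ is nondecreasing in $K$. The \emph{oracle property} is the statement $\rho^\star\to1$.

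\subsection{The race rule}

As a size budget $v$ increases, each learner earns credit for covering its $m$ worst calibration points. The first learner to reach a random target wins. Any other learner contributes those points that would have taken it to its own target.

Fix a nondecreasing, right-continuous function $\psi:[0,\infty]\to[1,K+1]$ with $\psi(x)=1$ for $x<1$. Draw $\xi_1,\dots,\xi_K$ independently and uniformly from $(1,K+1)$. For $v\in[0,\infty)$ put
\[
\Pi_k(v)=\prod_{i=1}^m\psi(v/t_{k,i}),\qquad S_k=\min\{v:\Pi_k(v)\ge\xi_k\},\qquad S=\min_kS_k ,
\]
with the conventions $v/0=\infty$, $v/\infty=0$ and $\min\emptyset=\infty$. If $S=\infty$, report $\C=\Z$. Otherwise let the winner $\hat k$ be the smallest index with $S_k=S$. Set $a_k=\Pi_k(S)$ for $k\le\hat k$, and let $a_k$ be the left limit $\Pi_k(S-)$ for $k>\hat k$, where $\Pi_k(0-)=1$. Report
\begin{equation}\label{eq:race}
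\C=\bigcup_{k=1}^K\big\{z:\ T_k(z)\le S,\ \ a_k\,\psi\big(S/T_k(z)\big)\ge\xi_k\big\}.
\end{equation}
This is a union of sublevel sets of the scores. No learner is refitted and no further data are held out. We use two choices of $\psi$:
\[
\psi_{\rm lin}(x)=\min\{\max(x,1),K+1\},\qquad
\psi_j(x)=(K+1)^{\one\{x\ge1\}/j}\quad(1\le j<m).
\]

\section{Validity and optimal size}\label{sec:theory}

We consider the following conditions.
\begin{itemize}
\item[A0.] $Z_1,\dots,Z_{n+1}$ are exchangeable.
\item[A1.] $Z_1,\dots,Z_{n+1}$ are i.i.d.
\item[A2.] $\alpha(n+1)$ is an integer.
\end{itemize}
Condition A2 is used only in lower bounds. It ensures that the benchmark sets are not conservative through rounding.

Running the rule requires the functions $T_k$, and hence $Q$. For residual scores $s_k=|y-f_k(x)|$ we have $T_k=2s_k$ for every $Q$, so the results hold for the true expected width without any knowledge of the covariate law. For general scores, part (c) below removes the need for that knowledge when $\psi=\psi_j$.

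\begin{theorem}[Finite-sample validity and size]\label{th:basic}
Consider the race rule \eqref{eq:race}.
\begin{enumerate}
\item[(a)] \textbf{Coverage.} Under A0, $\Pr(Z_{n+1}\in\C)\ge1-\alpha$, even conditionally on $\xi_1,\dots,\xi_K$.
\item[(b)] \textbf{Size.} Let $\bar S=\min_k\min\{v:\Pi_k(v)\ge K+1\}$. For every calibration sample,
\[
\E\big[|\C|\,\big|\,\D\big]\le\Big(1+2\int_0^1\{\psi(1/u)-1\}\,du\Big)\bar S .
\]
\item[(c)] \textbf{Unknown covariate law.} Run the rule with $\psi_j$ and with $Q$ replaced by the empirical law of $X_1,\dots,X_{n+1}$. Then (a) still holds. Under A1,
\[
\E\,\lambda\big(\C(X_{n+1})\big)\le(K+1)^{4/j}\min_kW_{k,m-j},
\]
where $W_{k,i}$ is computed with the true covariate law.
\end{enumerate}
\end{theorem}

Our first main result gives the exact cost of adaptivity when nothing is assumed.

\begin{theorem}[Assumption-free oracle ratio]\label{th:free}
Let $L\le m$.
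\begin{enumerate}
\item[(a)] \textbf{Upper bound.} Under A1, the race rule with $\psi_{\rm lin}$ satisfies, for every $P$ and every library,
\[
\E|\C|\le e^2(1+2L)\,e^{2\sqrt L}\,\min_kW_k .
\]
\item[(b)] \textbf{Lower bound.} There are absolute constants $C$ and $K_0$ such that, under A2 and for $K\ge K_0$,
\[
\rho^\star(K,\infty)\ge\exp\big\{2\sqrt L-CL^{1/4}(\log L)^2\big\}.
\]
\end{enumerate}
Hence, under A2, $\rho^\star(K,\infty)=\exp\{(2+o(1))\sqrt{\log K}\}$ as $K\to\infty$, uniformly over $m\ge L$.
\end{theorem}

The exponent balances two costs. Spreading the choice of a learner over $j$ calibration points costs a factor $K^{1/j}$. Replacing $t_{k,m}$ by the geometric mean of $j$ consecutive order statistics costs a factor of about $e^j$ in expectation, however heavy the tail of $T_k$. The lower bound shows that both costs must be paid.

In the extremal distributions, the expected size is driven by very rare samples. A bound on the tail ratio limits this effect, and the next result shows by how much.

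\begin{theorem}[Oracle property]\label{th:rate}
Let $0<\log R\le m$ and $\kappa=\sqrt{(\log R)/m}$. There are absolute constants $c>0$ and $m_0$ such that the following statements hold.
\begin{enumerate}
\item[(a)] \textbf{Upper bound.} Under A1, if $1\le j\le\kappa m/2$ and $R_k\le R$, the race rule with $\psi_j$ satisfies
\[
\E|\C|\le\exp\{2L/j+5\kappa(j-1)\}\,W_k .
\]
If $\log R\ge7$ and $\kappa\log K\le1$, the choice $j=\lceil\sqrt{L/\kappa}\rceil$ is allowed and gives $\rho^\star(K,R)\le\exp(7\sqrt{\kappa L})$. The variant in Theorem~\ref{th:basic}(c) has ratio at most $\exp(14\sqrt{\kappa L})$.
\item[(b)] \textbf{Lower bound.} Under A2, if $m\ge m_0$, $R\ge m^4$ and $\kappa\log K\le1$, then
\[
\rho^\star(K,R)\ge1+c\sqrt{\kappa\log K}.
\]
\item[(c)] \textbf{Validity for i.i.d.\ data only.} Under A2, if $m\ge m_0$ and $R\ge m$, there is a library for which any rule that has coverage $1-\alpha$ under all i.i.d.\ laws and satisfies \eqref{eq:oracle} has
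\[
\rho\ge1+c\min\big\{1,\ (\log K)^{1/2}(m\log m)^{-1/4}\big\}.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b), with monotonicity in $K$, give the following conclusion. Under A2, for $m^4\le R\le e^m$ and $m\to\infty$,
\[
\rho^\star(K,R)\to1\quad\Longleftrightarrow\quad\log K=o\big(\sqrt{m/\log R}\big),
\]
and in that case
\[
\rho^\star(K,R)-1\ \asymp\ (\log K)^{1/2}\Big(\frac{\log R}{\alpha n}\Big)^{1/4}.
\]
Part (c) shows that, for polynomial $R$, asking for validity only under i.i.d.\ sampling improves this rate by at most a factor $\sqrt{\log m}$. Knowledge of $R$ is needed only for the best rate. If $K$ is fixed and the best learner has a bounded tail ratio, any $j\to\infty$ with $j=o(\sqrt m)$ gives a ratio tending to one.

\section{Existing rules and the full conformal setting}\label{sec:compare}

A \emph{selection rule} reports a set $\{s_{\hat k}\le\hat q\}$, where the index $\hat k$ and the threshold $\hat q$ may depend arbitrarily on $\D$ and on a seed. This includes the methods of \citet{yk25} and the winner-takes-all rule discussed by \citet{wu26}.

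\begin{theorem}[Failure of the oracle property]\label{th:fail}
Fix $\alpha$ and let $n\to\infty$. In each case below there are a library, laws $P$ and a learner $k$ with $R_k=O(\sqrt n)$ for which $\liminf_n\E|\C|/W_k$ behaves as stated.
\begin{enumerate}
\item[(a)] \textbf{Split-CSL.} With squared-error weights and a growing training sample, it can be arbitrarily large for $K=2$.
\item[(b)] \textbf{ModSel-CP.} It can be arbitrarily close to $K$.
\item[(c)] \textbf{Selection.} For every selection rule with coverage $1-\alpha$ under i.i.d.\ laws, it is at least $K^{1-o(1)}$, where $o(1)$ refers to $K\to\infty$.
\end{enumerate}
\end{theorem}

In all three examples the race rule has ratio tending to one, by Theorem~\ref{th:rate}(a). Part (c) parallels the known suboptimality of selectors for point prediction \citep{jrt08}.

The Full-CSL of \citet{wu26} aggregates full conformal predictors, each of which uses all $n$ observations. If each has miscoverage $\beta$, their intersection has miscoverage at most $K\beta$ and is no larger than any of them. In the worst case this Bonferroni correction cannot be avoided, even by a rule that sees the raw data and knows the learners. Algebraic learners were used earlier by \citet{bb23} to disprove training-conditional coverage of full CP.

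\begin{theorem}[Full conformal predictors]\label{th:full}
Let $q$ be a prime and $\beta=1/q$, and let $\lambda$ be counting measure on a set of $q$ labels. Fix $K$ and $\alpha$. For each $n$ there are $K$ symmetric full conformal predictors at level $\beta$ and a finite family of laws $P$ such that, as $n\to\infty$:
\begin{enumerate}
\item[(a)] \textbf{Best learner.} Under each law in the family, one of the predictors has expected size at most $1+\beta+o(1)$.
\item[(b)] \textbf{Any ensemble.} Every rule with coverage $1-\alpha$ under all i.i.d.\ laws has, under some law in the family,
\[
\E\,\lambda\big(\C(X_{n+1})\big)\ge q\Big\{1-\frac{\alpha}{K\beta}-\frac{(K-1)\beta}2-2\beta^2\Big\}-o(1).
\]
\end{enumerate}
\end{theorem}

For $K=2$ and small $\alpha=\beta$, the best learner reports about one label, while every valid ensemble reports at least about half of all labels. For fixed $K$ and $\beta\to0$, a bounded ratio requires $\alpha\ge(1-o(1))K\beta$.

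\section{Discussion}\label{sec:discussion}

The trade-off between validity and adaptivity raised by \citet{wu26} has a sharp answer for split conformal learners. Coverage $1-\alpha$ can be kept exactly. The cost in expected size is a factor $\exp\{(2+o(1))\sqrt{\log K}\}$ in general, and it vanishes for libraries of size up to about $\exp(\sqrt{\alpha n})$ when the tail ratio is polynomial.

The rule with $\psi_j$ also keeps the interpretability of a dominant learner. By \eqref{eq:count} below, it uses on average at most $2(K+1)^{1/j}-1$ learners. When $j\gg\log K$ it therefore reports the set of a single learner with probability close to one. The occasional union is what separates it from selection.

The results have three limitations. Theorem~\ref{th:free}(a) requires computable sizes $T_k$, and we have not extended it to general scores with an unknown covariate law. Theorem~\ref{th:free}(b) uses validity under exchangeability, and we do not know the assumption-free ratio for rules that are valid only under i.i.d.\ sampling. Finally, the bounds are worst-case statements with unoptimized constants, and we report no numerical study. A single rule that attains the optimal rate for all $R$ at once remains to be found.

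\section*{Appendix}

Pairs $(v,k)$ are ordered lexicographically, so $(S,\hat k)=\min_k(S_k,k)$. We write $U_1<\dots<U_n$ for the order statistics of $n$ independent uniform variables. Under A1, $(t_{k,i})_i$ has the law of $(g(U_i))_i$, where $g(u)$ is the $(1-u)$-quantile of $T_k(Z_1)$. Hence
\begin{equation}\label{eq:beta}
W_{k,i}=\frac1{\mathrm B(i,n+1-i)}\int_0^1g(u)\,u^{i-1}(1-u)^{n-i}\,du ,
\end{equation}
where $\mathrm B$ is the beta function. The examples for Theorems~\ref{th:free}--\ref{th:fail} have no covariates.

\subsection*{Proof of Theorem~\ref{th:basic}}

(a) Fix $\xi_1,\dots,\xi_K$. Define $\Pi_k^+$ as $\Pi_k$, but from the $m+1$ largest values of $T_k$ among all $n+1$ points. Let $(S^+,k^+)$ be the outcome of the corresponding race, which is a symmetric function of the $n+1$ points. Those $m+1$ values are $t_{k,1},\dots,t_{k,m}$ and $\max\{T_k(Z_{n+1}),t_{k,m+1}\}$. Therefore
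\begin{equation}\label{eq:sandwich}
\Pi_k(v)\le\Pi_k^+(v)\le\Pi_k(v)\,\psi\big(v/T_k(Z_{n+1})\big).
\end{equation}
If $S^+<\infty$, then $\Pi^+_{k^+}(S^+)\ge\xi_{k^+}>1$. At least one factor exceeds one, so at most $m$ of the $n+1$ points have $T_{k^+}>S^+$. If $S^+=\infty$, none has. By exchangeability, $T_{k^+}(Z_{n+1})\le S^+$ with probability at least $1-m/(n+1)\ge1-\alpha$.

Suppose that this event occurs and that $S<\infty$, and write $k=k^+$. The first inequality in \eqref{eq:sandwich} gives $(S^+,k)\le(S,\hat k)$. So either $S^+<S$, or $S^+=S$ and $k\le\hat k$. In both cases $\Pi_k(S^+)\le a_k$. The second inequality in \eqref{eq:sandwich} now gives $\xi_k\le a_k\psi(S/T_k(Z_{n+1}))$, and so $Z_{n+1}\in\C$.

(b) We may assume $\bar S<\infty$, and then $S\le\bar S$. We first show that, for every $\gamma\ge1$,
\begin{equation}\label{eq:count}
\E\big[\#\{k:a_k\gamma\ge\xi_k\}\,\big|\,\D\big]\le2\gamma-1 .
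\end{equation}
Fix $k$, condition on $\D$ and on $(\xi_l)_{l\ne k}$, and let $(S',k')=\min_{l\ne k}(S_l,l)$. Put $b=\Pi_k(S')$ if $k<k'$, and $b=\Pi_k(S'-)$ if $k>k'$. If $S'=\infty$, then $k$ is certain to win, and we put $b=K+1$ instead. Up to a null event, $k$ wins if and only if $\xi_k\le b$. This has probability $p_k=\min\{1,(b-1)/K\}$. If $k$ does not win, then $a_k=b$. Thus $k$ is counted in \eqref{eq:count} only if $\xi_k\le b\gamma$, which has probability at most
\[
p_k+(\gamma-1)(p_k+1/K).
\]
There is exactly one winner, so $\sum_k\E[p_k\mid\D]=1$. Summing over $k$ proves \eqref{eq:count}.

Let $u_k=\sup\{u\in(0,1]:a_k\psi(1/u)\ge\xi_k\}$, with $\sup\emptyset=0$. The $k$-th set in \eqref{eq:race} is contained in $\{T_k\le Su_k\}$. By \eqref{eq:size},
\[
|\C|\le\bar S\sum_ku_k=\bar S\int_0^1\#\{k:a_k\psi(1/u)\ge\xi_k\}\,du ,
\]
and \eqref{eq:count} completes the proof.

(c) The functions $T_k$ now depend symmetrically on $X_1,\dots,X_{n+1}$, so the proof of (a) is unchanged. Let $\gamma=(K+1)^{1/j}$. A superscript $(i)$ denotes the rule run without the $i$-th point. A superscript $\circ$ denotes the race run on the $m$ largest values among all $n+1$ points. All of these use the same $T_k$ and $\xi_k$.

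By interlacing of order statistics, $\Pi_k^\circ\le\Pi_k^{(i)}\le\gamma\Pi_k^\circ$. Hence $(S^{(i)},\hat k^{(i)})\le(S^\circ,\hat k^\circ)$ and, when $S^\circ<\infty$, $a_k^{(i)}\le\gamma a_k^\circ$ for all $k$. Every $\C^{(i)}$ is therefore contained in the union of the sets $\{T_k\le S^\circ\}$ over those $k$ with $a_k^\circ\gamma^2\ge\xi_k$. Moreover, $S^\circ\le t^\circ_{k,m-j+1}$ for every $k$. Exchangeability, \eqref{eq:size} and \eqref{eq:count} give
\[
\E\,\lambda\big(\C(X_{n+1})\big)=\E\,\frac1{n+1}\sum_{i=1}^{n+1}\lambda\big(\C^{(i)}(X_i)\big)\le(2\gamma^2-1)\,\E\,t^\circ_{k,m-j+1}.
\]
By exchangeability again, the last expectation is the expected size at $X_{n+1}$ of the set that thresholds $s_k$ at its $(m-j+1)$-th largest value among all $n+1$ points. This threshold is at most the $(m-j)$-th largest value in $\D$, so the expectation is at most $W_{k,m-j}$. Finally, $2\gamma^2-1\le\gamma^4$. \qed

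\subsection*{Proof of Theorem~\ref{th:free}}

(a) Fix $k$ with $W_k<\infty$, so that $T_k(Z_1)<\infty$ almost surely. For $\psi_{\rm lin}$, the integral in Theorem~\ref{th:basic}(b) equals $L$. Let $j=\lceil\sqrt L\rceil$, so that $j\le m/2$, and let
\[
G=\Big(\prod_{l=0}^{j-1}t_{k,m-l}\Big)^{1/j}.
\]
Then $\Pi_k(e^{L/j}G)\ge K+1$, and hence $\E|\C|\le(1+2L)e^{L/j}\,\E G$.

For $0<\tau\le1$, the density of $\tau U_m$ is at most $\tau^{-m}$ times that of $U_m$. Thus $\E g(\tau U_m)\le\tau^{-m}W_k$. The ratios $V_i=U_{m-i}/U_{m-i+1}$, $1\le i<m$, are independent of each other and of $U_m$, and $V_i\sim\mathrm{Beta}(m-i,1)$. Since $U_{m-l}=U_mV_1\cdots V_l$, H\"older's inequality gives
\[
\E[G\mid V_1,\dots,V_{j-1}]\le W_k\prod_{l=0}^{j-1}(V_1\cdots V_l)^{-m/j}=W_k\prod_{i=1}^{j-1}V_i^{-m(j-i)/j}.
\]
Taking expectations,
\[
\frac{\E G}{W_k}\le\prod_{i=1}^{j-1}\frac{j(m-i)}{i(m-j)}=\frac{j^j}{j!}\prod_{i=1}^{j-1}\Big(1+\frac{j-i}{m-j}\Big)\le e^{j-1}e^{j(j-1)/m}.
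\]
(If $W_k=0$, then $G=0$ almost surely.) The claim follows from $j(j-1)\le2L\le2m$ and $L/j+j-1\le2\sqrt L$.

(b) Let $K$ be large and put
\[
\sigma=\sqrt{\log K}-\tfrac12,\qquad w=\lceil L^{1/4}\rceil,\qquad B=\lfloor(\sigma/w)\log w\rfloor,\qquad H=e^{Bw}.
\]
For $b=1,\dots,B$, let $j_b=\lfloor we^{-bw/\sigma}\rfloor\ge1$. Let $\mathbb F_b$ be a finite field whose order $q_b\in[e^{bw},2e^{bw}]$ is a power of two. Summing geometric series gives
\[
\sum_bj_b\le\sigma,\qquad\sum_bj_b\log q_b\le\sum_{b\ge1}we^{-bw/\sigma}(bw+1)\le\sigma^2+\sigma\le\log K .
\]

\emph{The library.} Take $\Z\subset\mathbb R$ with Lebesgue measure. It consists of a point $*$, an interval of length $mH$ called block $0$, and blocks $1,\dots,B$ of length $H$ each. Block $b\ge1$ is divided into equal cells indexed by $\mathbb F_b\times\mathbb F_b$.

A learner is a tuple $f=(f_1,\dots,f_B)$, where $f_b$ is a polynomial over $\mathbb F_b$ of degree less than $j_b$. There are at most $K$ such tuples. The graph of $f_b$ is a union of $q_b$ cells, of total length $H/q_b\le e^{(B-b)w}$. The score of $f$ ranks $*$ first, then the graphs of $f_B,f_{B-1},\dots,f_1$ in this order, then block $0$ from left to right, and then everything else.

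Under the law $P_f$, a point equals $*$ with probability $1-p$, and is otherwise called \emph{hard}. A hard point is uniform on the graph of $f_b$ with probability $w/m$ for each $b\ge1$. With the remaining probability $1-Bw/m\ge1/2$, it is uniform on block $0$. Let $\pi_p$ be the probability that $\D$ contains exactly $m$ hard points.

\emph{The benchmark.} With fewer than $m$ hard points, $t_{f,m}=0$. With exactly $m$, $t_{f,m}$ is the smallest value of $T_f$ among them. That value comes from block $b\ge1$ with probability at most $e^{-(B-b)w}$, and it is then at most $2e^{(B-b)w}$. It comes from block $0$ with probability at most $1/H$, and it then has mean at most $2H$. More than $m$ hard points occur with probability $o(\pi_p)$ as $p\to0$, and sizes are bounded. Hence
\begin{equation}\label{eq:bench}
W_f\le\{2B+2+o(1)\}\,\pi_p\qquad(p\to0).
\end{equation}

\emph{A valid rule.} Consider the following exchangeable law of $n+1$ points. Draw $f$ uniformly. For each $b\ge1$, draw $j_b$ uniform points on the graph of $f_b$, conditioned to have cells with distinct first coordinates. Add $j_0=m+1-\sum_{b\ge1}j_b\le m$ uniform points of block $0$ and $n-m$ copies of $*$, and permute at random. Write $\Pr_b$ and $\E_b$ for conditioning on the test point lying in block $b$. There are $m+1$ hard points, so validity and A2 require
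\[
\sum_{b=0}^Bj_b\Pr{}_b(Z_{n+1}\in\C)\ge1 .
\]
The values of $f_b$ at $j_b$ distinct arguments are independent and uniform. So under $\Pr_b$ with $b\ge1$, and given $\D$, the test point is uniform on the cells of block $b$ with an unused first coordinate. These have total length at least $H/2$, whence $\Pr_b(Z_{n+1}\in\C)\le2\E_b|\C|/H$. Likewise, $\Pr_0(Z_{n+1}\in\C)\le\E_0|\C|/(mH)$. Consequently there is $b^\star\in\{0,\dots,B\}$ with
\begin{equation}\label{eq:cost}
\E_{b^\star}|\C|\ge H/(2\sigma+1).
\end{equation}

Let $\mathcal A$ be the event that $\D$ has exactly $m$ hard points, of which $n_b=j_b-\one\{b=b^\star\}$ lie in block $b$ for each $b\ge1$, with distinct first coordinates within each block. Its probability under $P_f$ does not depend on $f$. Under $\Pr_{b^\star}$, the law of $\D$ is the average over $f$ of $P_f^n(\cdot\mid\mathcal A)$.

\emph{The probability of $\mathcal A$.} Given the counts, first coordinates are distinct with probability at least $1-2w^2e^{-w}\ge1/2$. Put $J=\sum_{b\ge1}n_b\le\sigma\le\sqrt m$. The multinomial formula and $Bw\le\sigma\log w$ give
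\[
\frac{P_f^n(\mathcal A)}{\pi_p}\ge\frac12\Big(1-\frac Jm\Big)^J\Big(1-\frac{Bw}m\Big)^m\prod_{b=1}^B\frac{w^{n_b}}{n_b!}
\ge\frac{e^{-2-(\log w)^2}}{2wH}\prod_{b=1}^B\frac{w^{j_b}}{j_b!}.
\]
By Stirling's bound, $\log(w^{j_b}/j_b!)\ge j_b(1+bw/\sigma)-1-\log w$. Also $j_b\ge we^{-bw/\sigma}-1$ and $bw/\sigma\le\log w$. Since $(1+y)e^{-y}$ is decreasing,
\[
\sum_{b=1}^B\log\frac{w^{j_b}}{j_b!}\ge\sigma\int_{w/\sigma}^{\log w}(1+y)e^{-y}\,dy-2B(1+\log w)=2\sigma-O\big(L^{1/4}(\log L)^2\big).
\]
Together with \eqref{eq:cost}, this shows that the average over $f$ of $\E_{P_f}|\C|$ is at least $\pi_p\exp\{2\sqrt L-O(L^{1/4}(\log L)^2)\}$. Compare with \eqref{eq:bench} and let $p\to0$. \qed

\subsection*{Proof of Theorem~\ref{th:rate}}

(a) We may assume $0<W_k<\infty$. Let $J=\lfloor\kappa m/2\rfloor$, so that $\kappa m/4\le J\le m/2$. By the Cauchy--Schwarz inequality, the integral in \eqref{eq:beta} is log-convex in $i$. For $m-J<i<m$, the second difference of $\log\mathrm B(i,n+1-i)$ is at most $1/(i-1)+1/(n-i)\le3/m$. Hence $\log W_{k,i}+3i^2/(2m)$ is convex on $\{m-J,\dots,m\}$. Since $W_{k,m-J}\le RW_k$, we obtain, for $0\le\Delta\le J$,
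\begin{equation}\label{eq:shift}
\log\frac{W_{k,m-\Delta}}{W_k}\le\frac{\Delta\log R}J+\frac{3\Delta(J-\Delta)}{2m}\le5\kappa\Delta .
\end{equation}
For $\psi_j$ we have $\bar S\le t_{k,m-j+1}$, and the factor in Theorem~\ref{th:basic}(b) is $2e^{L/j}-1\le e^{2L/j}$. Taking $\Delta=j-1$ proves the first claim.

If $\kappa\log K\le1$ and $\log R\ge7$, then $j=\lceil\sqrt{L/\kappa}\rceil\le3/\kappa\le\kappa m/2$, and substitution gives $\exp(7\sqrt{\kappa L})$. For the variant, use Theorem~\ref{th:basic}(c) and \eqref{eq:shift} with $\Delta=j\le2\sqrt{L/\kappa}$.

\medskip
\emph{A construction for (b) and (c).} Let $\Z=\{*\}\cup[0,1]$ with Lebesgue measure, and let $d=\lfloor\log_2K\rfloor$. For $h,\varepsilon\in(0,1/2]$, choose $d$ pairs of disjoint cells in $[0,1]$, each cell of length $h/d$. A vector $\theta\in\{\pm1\}^d$ favors one cell in each pair. The density $f_\theta$ equals $1+\varepsilon$ on the favored cells, $1-\varepsilon$ on their partners, and $1$ elsewhere. Let $P_\theta=(1-p)\delta_*+pf_\theta$. Learner $\theta$ ranks $*$ first, then its favored cells, then the rest, without ties. Let $N\sim\mathrm{Bin}(n,p)$ be the number of calibration points in $[0,1]$.

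Under $P_\theta$, the $f_\theta$-mass of the conformal set of learner $\theta$ has the law of $V=(1-U_m/p)_+$, where $N=\#\{i:U_i<p\}$. For $N\ge m$ we have $\E[V\mid N]=1-m/(N+1)$. A sublevel set of mass $v$ has length between $2v/3$ and $v$, and its length is $v/(1+\varepsilon)$ if $v\le h$. Therefore
\begin{equation}\label{eq:W}
\tfrac23\,\E V\le W_\theta\le\E V-\tfrac\varepsilon2\,\E\big[V\one\{V\le h\}\big],\qquad R_\theta\le1/W_\theta .
\end{equation}

Now let $\theta$ be uniform. For any rule, $\int_{\C}f_\theta-|\C|=\varepsilon\sum_i\theta_iA_i$, where $A_i$ depends only on $\C$ and $|A_i|\le h/d$. Flipping $\theta_i$ changes $f_\theta$ by a Kullback--Leibler divergence of at most $5\varepsilon^2h/d$. By convexity of total variation and Pinsker's inequality,
\[
\E\big[\,|\E(\theta_i\mid\D)|\ \big|\ N\big]\le2\varepsilon\sqrt{Nh/d}.
\]
It follows that
\begin{equation}\label{eq:assouad}
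\E\big[|\C|\,\big|\,N\big]\ge\E\Big[\int_{\C}f_\theta\,\Big|\,N\Big]-2\varepsilon^2h\sqrt{Nh/d}.
\end{equation}

(b) Let $\kappa'=\kappa/7$, and choose $p$ so that $(n-m)p/(1-p)=(1-\kappa')(m-1)$. Write $\E'$ for conditioning on $N\ge m$, and put $\mu=\E'V$.

Given $N\ge m$, the density of $V$ is proportional to $(1-v)^{m-1}(1-p+pv)^{n-m}$. It is log-concave, with logarithmic derivative $-\kappa'(m-1)$ at zero. Hence $\mu\le1/\{\kappa'(m-1)\}\le14/(\kappa m)$. Also $\E'V^2\le2\mu^2$, as for every nonnegative variable with a log-concave density. Take $h=4\mu$, which is at most $1/2$ for large $m$. Then $\E'[V\one\{V\le h\}]\ge\mu/2$, and \eqref{eq:W} gives
\[
W_\theta\le\Pr(N\ge m)\,\mu\,(1-\varepsilon/4).
\]

Fix $i\ge m$ and apply validity to the exchangeable law with exactly $i+1$ independent points from $f_\theta$, all other points being $*$. By A2, this gives $\E[\int_{\C}f_\theta\mid N=i]\ge1-m/(i+1)=\E[V\mid N=i]$. Further, $\Pr(N=i+1)\le(1-\kappa')\Pr(N=i)$ for $i\ge m$, so $\E'N\le m+1/\kappa'\le2m$. Take $\varepsilon=\sqrt{\kappa d}/700$. By \eqref{eq:assouad} and Jensen's inequality,
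\[
\E'|\C|\ge\mu-8\varepsilon^2\mu\sqrt{112/(\kappa d)}\ge\mu\,(1-\varepsilon/8).
\]
So $\E_{P_\theta}|\C|\ge(1+\varepsilon/8)W_\theta$ for some $\theta$.

It remains to check that $R_\theta\le R$. With $p_0=m/n$, we have $(1-2\kappa')p_0\le p\le p_0\le2/3$ for large $m$. The divergence between the Bernoulli laws therefore satisfies
\[
n\,\mathrm{KL}(p_0\|p)\le\frac{n(p_0-p)^2}{p(1-p)}\le17\kappa'^2m\le\tfrac12\log R .
\]
Stirling's bound gives $\Pr(N=m)\ge(8m)^{-1/2}R^{-1/2}$. By \eqref{eq:W}, $W_\theta\ge\frac2{3(m+1)}\Pr(N=m)\ge m^{-2}R^{-1/2}\ge1/R$ for large $m$. Hence $R_\theta\le R$.

(c) Take $p=\alpha\{1+4\sqrt{(\log m)/m}\}$ and $v_0=1-\alpha/p$, so that $v_0\asymp\sqrt{(\log m)/m}$. Let $h=2v_0$ and $\varepsilon=\min\{1,\sqrt{d/(mv_0)}\}/128$. The variable $1-U_m/p$ has mean $v_0$ and variance at most $1/m$. Chernoff's bound gives $\Pr(U_m>p)=\Pr(N<m)\le m^{-4}$. For large $m$, the Cauchy--Schwarz and Chebyshev inequalities then give
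\[
v_0\le\E V\le v_0+2m^{-2},\qquad\E\big[V\one\{V\le h\}\big]\ge v_0/2 .
\]
By \eqref{eq:W}, $W_\theta\le v_0(1-\varepsilon/4)+2m^{-2}$ and $R_\theta\le m$.

Coverage under each $P_\theta$ forces $\E\int_{\C}f_\theta\ge v_0$. Since $\E N\le2m$, \eqref{eq:assouad} gives $\E|\C|\ge v_0(1-\varepsilon/16)$ on average over $\theta$. For large $m$, the ratio is therefore at least $1+\varepsilon/8$ for some $\theta$. \qed

\subsection*{Proof of Theorem~\ref{th:fail}}

(a) Let $Y$ be the sum of a Bernoulli$(\alpha/4)$ variable and an independent uniform variable on $[-\delta,\delta]$, with $\delta$ small. Take the constant predictors $f_1=\alpha/4$ and $f_2=0$, with residual scores. Since $f_1=\E Y$, its SL weight tends to one. With probability tending to one, the CSL thus reports the set of learner $1$, whose width is at least $\alpha/2-2\delta$. On the other hand, $\limsup W_2\le2\delta$ and $R_2$ is bounded. Let $\delta\to0$.

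(b) ModSel-CP adds a candidate $y$ to the sample and chooses the learner whose sublevel set at the $(m+1)$-th largest score is smallest. It accepts $y$ if that set contains it.

Let $\Z$ be the disjoint union of $[0,1]$ and intervals $I_1,\dots,I_K$ of length $H$, and let $P$ be uniform on $[0,1]$. Put $s_k(y)=y$ on $[0,1]$. On $I_k$, let $s_k$ increase linearly from $0$ to $1$, and put $s_k=2$ elsewhere. Write $y_1>\dots>y_n$ for the data. Then $W_k=(1+H)\E y_m$ and $R_k\le2$.

If $y\in I_k$ and $s_k(y)\le y_{m+1}$, then the augmented threshold is $y_{m+1}$ for learner $k$ and $y_m$ for all others. So $k$ is chosen and $y$ is accepted. Hence $\E|\C|\ge KH\,\E y_{m+1}$, and the limiting ratio is at least $KH/(1+H)$. Let $H\to\infty$.

(c) Let $\Z=\{0,1\}^K\times[0,1]$, with points $(b,u)$. Let $\nu$ be Lebesgue measure on the segment $b=(1,\dots,1)$, and put $s_k=b_ku$. All coordinates are independent, $u$ is uniform, and $\Pr(b_k=1)=p_k$. A sublevel set of $s_k$ of size $v$ has miscoverage at least $p_k(1-v)$.

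Let $\Phi$ be the standard normal distribution function. For large $K$, put
\[
\sigma=\sqrt{(1-\alpha)/m},\qquad z=\Phi^{-1}(1-1/K),\qquad a=z-1-2\sqrt{\log z}.
\]
Under $P_0$, every $p_k$ equals $\alpha(1+\sigma)$. Choose $l$ with $P_0(\hat k=l)\le1/K$, and obtain $P_l$ by changing $p_l$ to $\alpha(1-a\sigma)$. By the Neyman--Pearson lemma and the central limit theorem,
\[
\limsup_nP_l(\hat k=l)\le\Phi(a+1-z)\le z^{-2}.
\]
Coverage under $P_l$ gives $\alpha\ge\E p_{\hat k}-\alpha(1+\sigma)\E|\C|$. Therefore
\[
(1+\sigma)\,\E|\C|\ge\sigma\{1-(a+1)P_l(\hat k=l)\},
\]
and $\liminf_n\E|\C|/\sigma\ge1/2$.

On the other hand, $W_l=\E(1-U_m/p_l)_+$. The variable $(1-U_m/p_l)/\sigma$ has bounded second moments and converges in law to $N(-a,1)$. So $W_l/\sigma$ has a positive limit, which is at most $e^{-a^2/2}=K^{-1+o(1)}$. Finally, $R_l\le1/W_l=O(\sqrt n)$. \qed

\subsection*{Proof of Theorem~\ref{th:full}}

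Identify the labels with the field $\mathbb F_q$. Let $X=(X^{(1)},\dots,X^{(K)})$ be uniform on $(\mathbb F_q^{n-1})^K$. The family consists of the laws $P_{k,b}$, $b\in\mathbb F_q^{n-1}$, under which $Y=\langle b,X^{(k)}\rangle$. Call a data set \emph{$k$-linear} if its labels are a linear function of $X^{(k)}$.

Learner $k$ gives a point of the augmented data set the score $1$ if that data set is not $k$-linear but becomes so when the point is removed. Otherwise the score is $0$. This treats the points symmetrically. We use the fact that a uniform $N\times(n-1)$ matrix over $\mathbb F_q$ has rank less than $n-1$ with probability at most $q^{n-1-N}/(q-1)$.

(a) Work under $P_{k,b}$, and suppose that the matrix with rows $X_1^{(k)},\dots,X_{n+1}^{(k)}$ has rank $n-1$. Its left kernel is then a uniformly distributed two-dimensional subspace. Write a uniformly chosen basis of it as a $2\times(n+1)$ matrix with columns $h_i\in\mathbb F_q^2$. These columns are independent and uniform, up to an error $o(1)$ in total variation.

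Consider a false candidate label. Applying this matrix to the augmented label vector gives a nonzero multiple of $h_{n+1}$. If $h_{n+1}\ne0$, the test point has score $1$, and point $i$ has score $1$ exactly when $h_i$ is a nonzero multiple of $h_{n+1}$. The fraction of such points converges in probability to $(q-1)/q^2<\beta$, so the false label is rejected with probability tending to one. The expected size is therefore at most
\[
1+(q-1)\Big\{q^{-2}+\frac{q^{-2}}{q-1}\Big\}+o(1)=1+\beta+o(1).
\]

(b) Let $\phi=1-\lambda(\C(X_{n+1}))/q$. Under the law $P_0$ in which $Y$ is uniform and independent of $X$, coverage gives $\E_0\phi\le\alpha$.

Let $\mathcal A_k$ be the event that $\D$ is $k$-linear and its $k$-th design matrix has rank $n-1$. Average the law of $(\D,X_{n+1})$ under $P_{k,b}$ over $b$, and write $\E_k$ for the resulting expectation. On the full-rank event, this law has density $q\one_{\mathcal A_k}$ with respect to its law under $P_0$. Hence
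\[
\E_k\phi\le2\beta^2+q\,\E_0[\phi\one_{\mathcal A_k}].
\]
Under $P_0$ and given any nonzero label vector, the events $\mathcal A_k$ are independent and each has probability at most $1/q$. So $P_0(\mathcal A_k\cap\mathcal A_l)\le q^{-2}+q^{-n}$ for $k\ne l$. Since $\sum_k\one_{\mathcal A_k}\le1+\sum_{k<l}\one_{\mathcal A_k\cap\mathcal A_l}$,
\[
\frac1K\sum_k\E_k\phi\le2\beta^2+\frac qK\Big\{\alpha+\binom K2(q^{-2}+q^{-n})\Big\}=2\beta^2+\frac\alpha{K\beta}+\frac{(K-1)\beta}2+o(1).
\]
Some law $P_{k,b}$ satisfies the same bound, which is the claim. \qed

\end{document}
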